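\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\textbf{Growth of the fast multipole error with the depth of the tree for layer potentials in 2-D}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the truncation errors of the fast multipole method (FMM) add up over the levels of the tree for Helmholtz layer potentials in 2-D. The wave number is fixed, the boundary is an analytic closed curve, and the density is Lipschitz and not identically zero. The tree is the nonadaptive square quadtree of depth $L$, with expansions about the cell centers and one truncation number $p$. The error for the single-layer potential is bounded in $L$. The error for the double-layer potential diverges for every fixed $p$: its $L^2$ norm is asymptotic to a positive multiple of $\sqrt L$, its maximum over the boundary has exact order $L$, and it obeys a central limit theorem. If the density has no zeros, a fixed $L^2$ accuracy requires $p\sim\frac12\log_2L$. Subtracting the FMM value of Gauss' integral removes the growth.
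\end{abstract}

\section{Introduction}
At a fixed wave number and a fixed truncation number $p$, the fast multipole method (FMM) \cite{1,2} evaluates a layer potential at $N$ boundary nodes in $\mathcal O(N)$ operations. It is customary to choose $p$ from the required accuracy alone. This presupposes that the error stays bounded when the mesh is refined and the depth $L\approx\log_2N$ of the tree increases.

Truncation errors of the FMM for 2-D scattering were studied by Labreuche \cite{3} and by Amini and Profit \cite{4}. Meng \cite{5} gave explicit bounds for the expansions and for the M2M, M2L and L2L translations, for both layer potentials. Bounds of this type are extended to the half-plane in \cite{6}, and Wala and Kl\"ockner \cite{7} treated translation chains for the Laplace kernel. These estimates concern one pair of cells. For the double-layer potential, the M2L bound of \cite[Theorem 4]{5} contains the ratio of the element length to the distance between the centers. Summing it over the boundary gives the same amount on each level, and hence a total proportional to $L$.

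A depth-dependent upper bound for the Cauchy kernel appears in \cite{8}. Variable orders \cite{9,10} and less singular representations of the kernel \cite{11} have been used to retain the accuracy of Galerkin methods at linear cost. These are upper bounds for modified algorithms. Cruz and Barba \cite{12} measured the spatial distribution of FMM errors in particle simulations. We know of no earlier result that decides whether the errors of different levels actually accumulate. The exact double-layer kernel is bounded on a smooth curve, so one might expect that they do not.

We answer this question for an analytic curve, a Lipschitz density $\varphi\not\equiv0$, a fixed wave number and the nonadaptive quadtree with cell-centered expansions. Let $E_K\varphi$ be the FMM error for the double-layer potential. We prove that
\[
\|E_K\varphi\|_{L^2}=\sqrt L\,\|\sigma_p\varphi\|_{L^2}+\mathcal O(0.55^p\ln L)
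\]
uniformly in $p$ and $L$. The function $\sigma_p$ depends only on $p$ and the tangent direction, and it is positive almost everywhere for every $p\ge1$. For fixed $p$, the error at a random boundary point is asymptotically Gaussian given the tangent direction, and the maximum error has exact order $L$. If the curvature is positive and $\varphi$ has no zeros, the least truncation number giving a prescribed $L^2$ error is
\[
p=\tfrac12\log_2L-3\log_2\log_2L+\mathcal O(1).
\]

The main observation is that $E_K\varphi$ is essentially a sum along an orbit of the doubling map of a torus. Limit theorems for such sums go back to Kac \cite{13}. We use Gordin's martingale decomposition \cite{14}, Kaufman's idea of transferring lacunary limit theorems to measures with decaying Fourier transform \cite{15}, and Riesz products as in the proof of Sidon's theorem \cite{16}. The part specific to the FMM is to show that the sum does not telescope, and to find its variance.

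Section 2 describes the error and compares it with that of the Laplace FMM. Section 3 proves the positivity of $\sigma_p$ and finds its order in $p$. Section 4 derives the growth laws and a correction that removes the growth.

\section{Error of the FMM for layer potentials}
We identify $\mathbb R^2$ with $\mathbb C$ and put $\Lambda=\mathbb Z+i\mathbb Z$. Let $\Gamma\subset(0,1)^2$ be a regular real-analytic simple closed curve, with counterclockwise unit tangent $\tau(x)=e^{i\theta(x)}$ and outward normal $\nu=-i\tau$. Fix $k>0$ and a Lipschitz function $\varphi:\Gamma\to\mathbb C$. With $\Phi(x,y)=\frac i4H_0^{(1)}(k|x-y|)$, the potentials are
\[
(S\varphi)(x)=\int_\Gamma\Phi(x,y)\varphi(y)\,ds(y),\qquad
(K\varphi)(x)=\int_\Gamma\partial_{\nu(y)}\Phi(x,y)\varphi(y)\,ds(y).
\]

The cells of level $\ell$ are the squares $2^{-\ell}(m+[0,1)^2)$, $m\in\Lambda$. Two cells of one level \emph{interact} if they do not touch but their parents do. A pair $(x,y)$ \emph{belongs to level} $\ell$ if its cells of that level interact. This happens for at most one $\ell$, and then $|x-y|\le6\cdot2^{-\ell}$. The FMM of depth $L$ treats a pair directly unless it belongs to a level $\ell\le L$.

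Suppose that $(x,y)$ belongs to level $\ell\le L$, and let $h=2^{-\ell}$. Let $x_j,y_j$ be the centers of the level-$j$ cells of $x,y$ for $\ell\le j\le L$, and let $x_{L+1}=x$, $y_{L+1}=y$. Put
\[
D=x_\ell-y_\ell,\qquad \xi_j=x_{j+1}-x_j,\qquad \eta_j=y_{j+1}-y_j.
\]
Then $2h\le|D|\le3\sqrt2h$, and both $\sum|\xi_j|$ and $\sum|\eta_j|$ are at most $h/\sqrt2$. Write $\mathcal H_n(z)=H^{(1)}_n(k|z|)e^{in\arg z}$ and
\[
\mathcal J_n(z)=J_n(k|z|)e^{in\arg z}=\sum_{a,b\ge0,\ a-b=n}\frac{(kz/2)^a(-k\bar z/2)^b}{a!\,b!}.\tag{1}
\]
Repeated use of Graf's addition theorem \cite{17} gives
\[
\Phi(x,y)=\frac i4\sum_{(m_j),(n_j)}\mathcal H_{-\sum_j(m_j+n_j)}(D)\prod_{j=\ell}^L\mathcal J_{m_j}(\xi_j)\,\mathcal J_{n_j}(-\eta_j).\tag{2}
\]
The chain consisting of the multipole expansion, all M2M translations, M2L, all L2L translations and the local evaluation keeps exactly the terms with
\[
|m_j+\dots+m_L|\le p,\qquad |n_j+\dots+n_L|\le p\qquad(\ell\le j\le L).
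\]
Let $R(x,y)$ be the sum of the omitted terms, and let $R=0$ for pairs treated directly. Derivatives in $y$ are taken with the centers fixed, as they are when the double-layer moments are formed.

To include the discretization, let $y\mapsto\hat y$ be a measurable map of $\Gamma$ into itself with $|\hat y-y|\le C_02^{-L}$. For the one-point rule, $\hat y$ is the node of the element containing $y$. For exact integration, $\hat y=y$. The differences between direct evaluation and the FMM are
\[
E_S\varphi(x)=\int_\Gamma R(x,\hat y)\varphi(\hat y)\,ds(y),\qquad
E_K\varphi(x)=\int_\Gamma (\partial_\nu R)(x,\hat y)\varphi(\hat y)\,ds(y).
\]

\emph{These assumptions hold throughout the paper.} We take $p\ge1$, $L\ge2$ and $\lambda=0.55$. Unless stated otherwise, positive constants $C,c$ and the constants in $\mathcal O$ and $\asymp$ may depend on $k,\Gamma,\varphi,C_0$, but not on $p$ or $L$.

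Put $\xi=x-x_\ell$, $\eta=y-y_\ell$, $u=-\xi/D$ and $v=\eta/D$, so that $x-y=D(1-u-v)$. For the Laplace kernel $-\frac1{2\pi}\ln|x-y|$, M2M and L2L cause no further error, and the FMM error kernel is
\[
R_0(x,y)=\frac1{2\pi}\Re\sum_{\max(a,a')>p}\frac{(a+a'-1)!}{a!\,a'!}\,u^av^{a'}.
\]
Let $E_0$ be defined like $E_K$, with $R_0$ in place of $R$.

\begin{lemma}
If $(x,y)$ belongs to a level $\ell\le L$, then
\[
|R|\le C\lambda^p,\qquad |\nabla_y(R-R_0)|\le C\lambda^p.
\]
\end{lemma}
\begin{proof}
For $n\ge1$ let $\chi_n(t)=\pi iH_n^{(1)}(t)(t/2)^n/(n-1)!$. Its real part is the function $C_n$ of \cite{5}. We have $\chi_1,\chi_2=1+\mathcal O(t)$, and the Bessel recurrence reads
\[
\chi_{n+1}=\chi_n-\frac{t^2}{4n(n-1)}\chi_{n-1}\qquad(n\ge2).
\]
Hence $\chi_n(t)=1+\mathcal O(t)$ uniformly in $n$, for bounded $t>0$.

Let $r=h/\sqrt2$ and $\kappa=r/|D|\le\sqrt2/4<11/31$. For $\kappa_1=11/31$ we have $\sum_{a'}\binom{a+a'}{a}\kappa_1^{a+a'}=\lambda^a/(1-\kappa_1)$. Therefore
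\[
\sum_{\max(a,a')\ge p}(a+a')^2\binom{a+a'}{a}\kappa^{a+a'}\le C\lambda^p.\tag{3}
\]

Insert (1) into (2). In a monomial of the resulting series, let $a,b,a',b'$ be the total degrees in the variables $(\xi_j),(\bar\xi_j),(\eta_j),(\bar\eta_j)$, and put $A=a+a'$, $B=b+b'$. By the multinomial theorem, the monomials with given $a,b,a',b'$ have total modulus at most
\[
\big|H^{(1)}_{A-B}(k|D|)\big|\,\frac{(kr/2)^{A+B}}{a!\,a'!\,b!\,b'!}.\tag{4}
\]
For their $y$-gradients the same bound holds with an additional factor $C(A+B)/h$. A monomial can be omitted only if $\max(a,a',b,b')>p$.

A monomial with $B=0$ is omitted exactly when $\max(a,a')>p$. These monomials sum to
\[
\frac1{4\pi}\sum_{\max(a,a')>p}\chi_A(k|D|)\frac{(A-1)!}{a!\,a'!}u^av^{a'}.
\]
Those with $A=0$ give the same series in $\bar u,\bar v$. By (3), the two series together differ from $R_0$ by $\mathcal O(h\lambda^p)$, and the gradient of the difference is $\mathcal O(\lambda^p)$.

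For $A\ge B\ge1$, the bound on $\chi_n$ and $|H_0^{(1)}(t)|\le C/t$ show that (4) is at most
\[
\frac Ch\,\frac{(A-1)!}{a!\,a'!}\,\kappa^A\,\frac{(k^2r|D|/4)^B}{b!\,b'!}.
\]
The last factor sums to $\mathcal O(h^2)$ over $B\ge1$, and to $\mathcal O(h^2C^p/p!)$ over $\max(b,b')>p$. By (3), the omitted monomials of this kind contribute $\mathcal O(h\lambda^p)$, with gradient $\mathcal O(\lambda^p)$. The case $B>A\ge1$ is symmetric. These bounds also give the absolute convergence needed for the rearrangements. Finally, $|R_0|\le C\lambda^p$ by (3).
\end{proof}

The kernel $\partial_\nu R_0$ is the same on all levels up to scaling. For $z,w\in\mathbb C$ in interacting cells of side $1$, form $D,u,v$ from these cells as above and put
\[
g(z,w)=\frac1{2\pi D}\sum_{a>p\ \text{or}\ b\ge p}\binom{a+b}{a}u^av^b.\tag{5}
\]
Put $g=0$ for other pairs. Differentiating $R_0$ and using $\nu=-i\tau$, we obtain
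\[
E_01(x)=\sum_{\ell=1}^L2^\ell\int_\Gamma\Im\big[\tau(\hat y)\,g(2^\ell x,2^\ell\hat y)\big]\,ds(y).\tag{6}
\]
The function $g$ vanishes for $|z-w|>6$ and is invariant under simultaneous translation by $2\Lambda$. It satisfies $g(-z,-w)=-g(z,w)$ off the \emph{grid}, by which we mean the boundaries of the unit cells. By (3), on each pair of unit cells,
\[
|g|+|\nabla g|\le C\lambda^p.\tag{7}
\]

\section{Bounds on the variance $\sigma_p^2$}
Replacing $\Gamma$ by its tangent line in one term of (6) leads to
\[
F(\theta,z)=\Im\int_{\mathbb R}e^{i\theta}g(z,z+te^{i\theta})\,dt.
\]
We regard $F(\theta,\cdot)$ as a function on $\mathbb T=\mathbb C/2\Lambda$ with normalized measure. The characters are $e_n(z)=\exp(\pi i\Re(\bar nz))$, $n\in\Lambda$. Let
\[
Tz=2z,\qquad Pf(z)=\frac14\sum_{Tw=z}f(w),\qquad \omega(\theta)=|\sin2\theta|.
\]
Then $\widehat{Pf}(n)=\widehat f(2n)$.

\begin{lemma}
The function $F(\theta,\cdot)$ has mean zero, and $|F|\le C\lambda^p$. Moreover:
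\begin{enumerate}
\item[(a)] on each unit cell, $F(\theta,\cdot)$ has Lipschitz constant at most $C\lambda^p/\omega(\theta)$;
\item[(b)] $\|F(\theta,\cdot+\delta)-F(\theta',\cdot)\|_{L^1(\mathbb T)}\le C\lambda^p(|\delta|+|\theta-\theta'|)$;
\item[(c)] $|\widehat F(\theta,n)|\le C\lambda^p/|n|$ for $n\ne0$, and $\|P^jF\|_{L^q(\mathbb T)}\le C\lambda^p2^{-j/q}$ for $1\le q<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function is odd in $z$ almost everywhere, and it is bounded by (7). If $z,z'$ lie in one cell, then $z+te^{i\theta}$ and $z'+te^{i\theta}$ lie in different cells only for a set of $t\in[-6,6]$ of measure $\mathcal O(|z-z'|/\omega)$. With (7), this proves (a).

For (b), fix $t$. The two pairs of arguments of $g$ lie in the same pair of cells except for a set of $z$ of measure $\mathcal O(|\delta|+|\theta-\theta'|)$. Apply (7) again.

The Fourier bound follows from (b) with $\delta=n/|n|^2$. Next, $(P^jF)(2^jw)$ is the average of $F$ over the coset $w+2^{1-j}\Lambda$. Averaging this over shifts $\delta\in[0,2^{1-j})^2$ gives the mean of $F$, which is zero. Hence (b) gives the last bound for $q=1$. The general case follows because $|P^jF|\le C\lambda^p$.
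\end{proof}

Following Gordin \cite{14}, define
\[
U=\sum_{j\ge1}P^jF,\qquad G=F+U,\qquad M=G-U\circ T.
\]
Then $PG=U$, $PM=0$ and $\|U\|_q\le C_q\lambda^p$. Also
\[
\sum_{\ell=1}^LF\circ T^\ell=\sum_{\ell=1}^LM\circ T^\ell+U\circ T^{L+1}-U\circ T.\tag{8}
\]
The functions $M\circ T^\ell$ are orthogonal, and $M$ is the part of $G$ with frequencies outside $2\Lambda$. We define $\sigma_p(\theta)\ge0$ by the equal expressions
\[
\sigma_p(\theta)^2=\|M\|_2^2=\sum_{n\notin2\Lambda}|\widehat G(\theta,n)|^2=\lim_{L\to\infty}\frac1L\Big\|\sum_{\ell=1}^LF\circ T^\ell\Big\|_2^2.\tag{9}
\]
Here $\widehat G(\theta,n)=\sum_{j\ge0}\widehat F(\theta,2^jn)$. By Lemma 2, $\sigma_p$ and $\widehat G(\cdot,n)$ are continuous in $\theta$.

If $\sigma_p(\theta)=0$, the errors of successive levels telescope. We exclude this by locating a kink of $F$ that $U$ cannot compensate.

\begin{theorem}
For every $p\ge1$, $\sigma_p(\theta)>0$ for all but countably many $\theta$.
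\end{theorem}
\begin{proof}
The symmetries of the square preserve $\sigma_p$, so we may assume $0<\theta<\pi/4$. We may also assume that $\tan\theta$ is irrational. Put $\tau=e^{i\theta}$. Each line $z+\mathbb R\tau$ contains at most one point of $\Lambda$. For $z$ off the grid, let
\[
\mathcal Df(z)=\lim_{\delta\downarrow0}\frac{f(z+i\delta)+f(z-i\delta)-2f(z)}{\delta}.
\]

If the line contains no point of $\Lambda$, then $F$ is smooth near $z$ and $\mathcal DF(z)=0$. Suppose that it contains $w_0\in\Lambda$. Denote by $g_{NE},g_{NW},g_{SW},g_{SE}$ the limits of $g(z,w)$ as $w\to w_0$ within the four cells around $w_0$. Raising the line by $\delta$ moves a piece of length $\delta/\sin\theta$ from the SW cell to the NW cell. Lowering it moves such a piece from the NE cell to the SE cell. All other changes are smooth in $\delta$. Thus
\[
\mathcal DF(z)=\frac1{\sin\theta}\Im\big[\tau\,(g_{NW}+g_{SE}-g_{NE}-g_{SW})\big].\tag{10}
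\]

Take $z=i+t\tau$ with $\Re z$ slightly greater than $3$. Then $z$ is interior to the cell $[3,4)\times[j,j+1)$, where $j=1+\lfloor3\tan\theta\rfloor\in\{1,2,3\}$. This cell interacts with the two cells to the right of $w_0=i$, but not with the two to its left. The line through $z+1$ contains $1+i$, and the cell of $z+1$ interacts with none of the four cells around $1+i$. By (10),
\[
\mathcal DF(z+1)=0,\qquad \mathcal DF(z)=\frac{\Im[\tau W_j(z)]}{\sin\theta},\qquad W_j=g_{SE}-g_{NE}.
\]

By (5), $2\pi g(z,w)$ is $1/(z-w)$ minus a polynomial. Hence $W_j$ is a polynomial in $z$, independent of $\theta$. At the center $z_c$ of the cell we have $u=0$, and so
\[
2\pi(z_c-i)W_j(z_c)=\Big(\frac{(-1+i)/2}{3+ji}\Big)^p-\Big(\frac{(-1-i)/2}{3+(j-1)i}\Big)^p.
\]
The two terms have different moduli, so $W_j\not\equiv0$. Write $W_j(i+\zeta)=\sum_m\beta_m\zeta^m$. Then
\[
\Im[\tau W_j(i+t\tau)]=\sum_m\Im(\beta_m\tau^{m+1})\,t^m,
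\]
and this vanishes identically in $t$ for only finitely many $\theta$. Excluding these, we can choose $z$ with $\mathcal DF(z)\ne0$.

We next show that $\mathcal DU(z)=\mathcal DU(z+1)=0$. For $l\ge1$, $P^lF(z)$ is an average of values of $F$ at points $2^{-l}(z+2m)$, $m\in\Lambda$. These points are off the grid. The line through such a point contains no point of $\Lambda$, since otherwise $z+\mathbb R\tau$ would meet $2\Lambda$, whereas its only lattice point is $i$. Therefore $\mathcal DP^lF(z)=0$. The same holds at $z+1$, because $1+i\notin2\Lambda$.

By Lemma 2(a), $P^lF$ has Lipschitz constant at most $C2^{-l}/\omega$ on each open cell of side $2$, and it has mean zero there. Thus $U$ is continuous on these cells, and dominated convergence gives the claim.

If $\sigma_p(\theta)=0$, then $G=U\circ T$ almost everywhere. By continuity, $G(w)=G(w+1)$ for all $w$ near $z$. But $\mathcal DG(z)\ne0=\mathcal DG(z+1)$, a contradiction.
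\end{proof}

We now determine the size of the variance.

\begin{theorem}
With absolute constants, for all $p\ge1$,
\[
\max_\theta\sigma_p(\theta)\le C2^{-p},\qquad \int_0^{2\pi}\sigma_p(\theta)^2\,d\theta\asymp4^{-p}p^{-6}.
\]
\end{theorem}
\begin{proof}
By Theorem 1 and continuity, it suffices to consider large $p$. Put $A_p=2^{-p}p^{-3/2}$ and $d(z)=\operatorname{dist}(z,\Lambda)$.

(1). \emph{The dominant part of $g$.} By inclusion and exclusion, the sum in (5) equals
\[
\frac{\big(\frac u{1-v}\big)^{p+1}+\big(\frac v{1-u}\big)^p}{1-u-v}-\binom{2p+1}{p}u^{p+1}v^pV_p(u,v).
\]
The coefficient of $u^av^b$ in $V_p$ is $\binom{2p+1+a+b}{p+b}/\binom{2p+1}{p}$. It is at most $2^{a+b}$ and tends to $2^{a+b}$ as $p\to\infty$. Since $|2u|,|2v|\le1/\sqrt2$, the functions $V_p$ and $\nabla V_p$ are uniformly bounded, and $V_p\to(1-2u)^{-1}(1-2v)^{-1}$ uniformly.

The center of either cell is at distance at least $3/2$ from the other cell. Hence $|u/(1-v)|$ and $|v/(1-u)|$ are at most $\sqrt2/3$. If $|D|>2$, then $|4uv|\le2/5$. Define
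\[
g^*=-\frac1{2\pi D}\binom{2p+1}{p}u^{p+1}v^pV_p\quad\text{if }|D|=2,\qquad g^*=0\quad\text{otherwise}.
\]
Then $g-g^*$ satisfies (7) with $0.48^p$ in place of $\lambda^p$, and $g^*$ satisfies it with $p^2A_p$. The proof of Lemma 2 applies to both kernels. Let $F^*,\sigma^*$ correspond to $g^*$. The last expression in (9) shows that $\sigma_p$ is a seminorm of $F$, so
\[
|\sigma_p-\sigma^*|\le C\,0.48^p.
\]

Cells with $|D|=2$ always interact, so $F^*$ is $\Lambda$-periodic. The limit in (9) can therefore be computed on $\mathbb C/\Lambda$. In the rest of this proof, $P$, $G^*=\sum_{j\ge0}P^jF^*$, norms and Fourier coefficients refer to that torus. Lemma 2 and (9) hold there with the same proofs.

(2). \emph{Concentration near the vertices.} For $z\in[0,1]^2$ with coordinates $z_1,z_2$, we have $2|\xi|^2=1-2\sum z_m(1-z_m)\le1-d(z)$. The same holds for $\eta$ and $w$. Hence
\[
|g^*(z,w)|\le CpA_p\,e^{-p(d(z)+d(w))/2}.
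\]
Let $\vartheta(\theta)$ be the distance from $\theta$ to the finite set of directions of nonzero vectors in $\Lambda$ of length at most $5$. If $w=z+te^{i\theta}$ and $g^*(z,w)\neq0$, then $1\le|t|\le4$, and so $d(z)+d(w)\ge c\vartheta(\theta)$. Since $\int_{-4}^4e^{-pd(w)/4}dt\le C/p$, we obtain
\[
|F^*(\theta,z)|\le CB\,e^{-cp\,d(z)},\qquad B=A_pe^{-cp\vartheta(\theta)}.
\]
It follows that $|P^jF^*(z)|\le CB4^{-j}\sum_{m\in\Lambda}e^{-cp2^{-j}|z+m|}$. With a smaller $c$, this gives
\[
|P^jF^*(z)|\le
\begin{cases}
CB\,4^{-j}e^{-cp2^{-j}d(z)},&2^j\le p,\\
CB\,p^{-2},&2^j>p.
\end{cases}
\]
Use this for $j\le20\log_2p$. For larger $j$ use $\|P^jF^*\|_2\le Cp^2A_p2^{-j/2}$. The result is
\[
\|G^*\|_2\le CBp^{-1}+CA_pp^{-8},\qquad \|d\,G^*\|_2\le CBp^{-2}\ln p+CA_pp^{-8}.\tag{11}
\]
Since $\sigma^*\le\|G^*\|_2$ and $\int B^2d\theta\le CA_p^2/p$, both upper bounds follow.

(3). \emph{Comparison of $\sigma^*$ with $F^*$.} If $n\in2\Lambda$, then $n+1\notin2\Lambda$. Also $|e^{2\pi i\Re z}-1|\le2\pi d(z)$. By Parseval's identity,
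\[
\Big(\sum_{n\in2\Lambda}|\widehat{G^*}(n)|^2\Big)^{1/2}\le\sigma^*+2\pi\|d\,G^*\|_2.
\]
As $F^*=G^*-PG^*$, we get
\[
\|F^*\|_2\le2\|G^*\|_2\le4\sigma^*+4\pi\|d\,G^*\|_2.
\]
By (11), $\int\|d\,G^*\|_2^2\,d\theta=o(A_p^2p^{-3})$. It remains to prove that $\int\|F^*\|_2^2\,d\theta\ge cA_p^2p^{-3}$.

(4). \emph{A lower bound for $F^*$.} Take
\[
z=\zeta/p,\quad \zeta=\zeta_1+i\zeta_2\in(0,1)^2,\qquad \tan\theta=\tfrac13(1-a/p),\quad 2\le a\le3,
\]
with $\theta$ in the first quadrant. These pairs $(\theta,z)$ form a set of measure $\asymp p^{-3}$. Among the cells with $|D|=2$, the line meets only $[2,3)\times[0,1)$, for which $D=-2$. It enters near $2+2i/3$ and leaves at
\[
3+i+\delta/p+\mathcal O(p^{-2}),\qquad \delta=i(\zeta_2-\zeta_1/3-a).
\]
Integrate $v^pV_p$ by parts along this segment. The entry term is exponentially smaller than $A_p$. The remaining integral contributes $\mathcal O(A_p/p)$, by the bound on $|\eta|$ in step (2). Thus, with $v$ taken at the exit point,
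\[
F^*=-\frac{1}{2\pi(p+1)}\binom{2p+1}{p}\Im\big[(uv)^{p+1}V_p(u,v)\big]+\mathcal O(A_p/p).
\]
Here $u,v\to-(1+i)/4$, and
\[
(uv)^{p+1}=(i/8)^{p+1}e^{(1-i)(\delta-\zeta)}\big(1+\mathcal O(1/p)\big).
\]
Therefore, uniformly in $\zeta$ and $a$,
\[
F^*=\Im\big[K_p(\zeta)e^{-(1+i)a}\big]+o(A_p),\qquad |K_p(\zeta)|\asymp A_p.
\]
Whatever the argument of $K_p(\zeta)$, this gives $\int_2^3|F^*|^2da\ge cA_p^2$. Integration over $\zeta$ completes the proof.
\end{proof}

\section{Error growth of the FMM}
\subsection{The single-layer potential and a corrected double-layer potential}
\begin{theorem}
For all $p$ and $L$,
\[
\sup_\Gamma|E_S\varphi|\le C\lambda^p,\qquad \sup_\Gamma|E_K\varphi-\varphi\,E_01|\le C\lambda^p.
\]
\end{theorem}
\begin{proof}
For $\ell\le L$, the points $y$ for which $(x,\hat y)$ belongs to level $\ell$ lie in an arc of length $\mathcal O(2^{-\ell})$ around $x$. There $|\varphi(\hat y)-\varphi(x)|\le C2^{-\ell}$ and $|\partial_\nu R_0|\le C\lambda^p2^\ell$. By Lemma 1, both $R\,\varphi(\hat y)$ and $\partial_\nu R\,\varphi(\hat y)-\partial_\nu R_0\,\varphi(x)$ are $\mathcal O(\lambda^p)$. Integrate and sum over $\ell$.
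\end{proof}

The second bound gives a remedy for the growth proved below. Let $K_0$ be the Laplace double-layer operator. Gauss' identity $K_01=-\frac12$ on $\Gamma$ \cite{18} yields the classical subtracted form
\[
K\varphi=K\varphi-\varphi\,(K_01+\tfrac12).
\]
If both potentials on the right are evaluated with the same tree, nodes and truncation number, the FMM error is $E_K\varphi-\varphi E_01$. This is bounded independently of $L$. The vector $K_01$ needs to be computed only once.

\subsection{Reduction to the doubling map}
Write $\|a\|_{BV}$ for the supremum of $|a|$ plus the variation of $a$ on $\Gamma$.

\begin{lemma}
There is $\alpha\in(0,1]$ such that, for $\delta>0$, $\ell\ge0$ and $n\in\Lambda\setminus\{0\}$:
\begin{enumerate}
\item[(a)] the set of $x\in\Gamma$ with $\omega(\theta(x))\le\delta$ has length at most $C\delta^\alpha$;
\item[(b)] the set of $x\in\Gamma$ with $2^\ell x$ within $\delta$ of the grid has length at most $C\delta^\alpha$;
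\item[(c)] $|\int_\Gamma a\,e_n\,ds|\le C\|a\|_{BV}|n|^{-\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\sin2\theta$ is analytic on $\Gamma$ and not identically zero, which gives (a).

Each coordinate is monotone on finitely many arcs covering $\Gamma$, and its derivative has modulus at least $\omega/2$. By a change of variables, the part of the set in (b) where $\omega>\sqrt\delta$ has length $\mathcal O(\sqrt\delta)$. Apply (a) to the rest and decrease $\alpha$.

For (c), we use van der Corput's lemma \cite[Ch.~VIII]{19}: if $|\phi^{(j)}|\ge1$ on an interval and $j\ge2$, then $|\int e^{it\phi}a|\le C_j|t|^{-1/j}\|a\|_{BV}$. The projection of $\Gamma$ in any direction is a nonconstant periodic analytic function of arc length. At each point it therefore has a nonzero derivative of some order $j\ge2$. By compactness, the orders and lower bounds can be chosen uniformly on finitely many arcs and sets of directions.
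\end{proof}

For $x\in\Gamma$ and $z\in\mathbb T$, define
\[
f_\ell(x,z)=F(\theta(x),2^\ell z),\qquad Z_L=\sum_{\ell=1}^Lf_\ell.
\]

\begin{lemma}
For every $x\in\Gamma$,
\[
|E_K\varphi(x)-\varphi(x)Z_L(x,x)|\le C\lambda^p\big(1+|\ln\omega(\theta(x))|\big).\tag{12}
\]
Both $E_K\varphi(x)$ and $E_K\varphi(\hat x)$ differ from $\varphi(x)Z_L(x,x)$ by $\mathcal O(\lambda^p)$ in $L^2(\Gamma)$.
\end{lemma}
\begin{proof}
By Theorem 3, it suffices to compare (6) with $Z_L(x,x)$. Replacing $\tau(\hat y)$ by $\tau(x)$ on level $\ell$ costs $\mathcal O(\lambda^p2^{-\ell})$. Let $y$ be at signed arc length $2^{-\ell}t$ from $x$. Only $|t|\le C$ contributes, and
\[
2^\ell\hat y=2^\ell x+t\tau(x)+\mathcal O(\delta_\ell),\qquad \delta_\ell=2^{-\ell}+2^{\ell-L}.
\]
The points $2^\ell\hat y$ and $2^\ell x+t\tau(x)$ lie in the same cell except for a set of $t$ of measure $\mathcal O(\delta_\ell/\omega)$. By (7), the $\ell$th term of (6) differs from $f_\ell(x,x)$ by at most $C\lambda^p\min(1,\delta_\ell/\omega)$. Summing over $\ell$ proves (12). Its right side is $\mathcal O(\lambda^p)$ in $L^2(\Gamma)$, by Lemma 3(a).

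With the target $\hat x$, the same comparison holds on level $\ell$ unless $x$ and $\hat x$ lie in different cells of that level. By Lemma 3(b), this exception contributes $\mathcal O(\lambda^p2^{\alpha(\ell-L)/2})$ in $L^2(\Gamma)$, which is summable over $\ell\le L$. Replacing $\varphi(\hat x)$ by $\varphi(x)$ costs $\mathcal O(\lambda^pL2^{-L})$.
\end{proof}

On fine levels, the position of $x$ in its cell is almost independent of the tangent direction. To express this, put
\[
\langle f\rangle_\Gamma=\int_\Gamma f(x,x)\,ds(x),\qquad \langle f\rangle_\times=\int_\Gamma\int_{\mathbb T}f(x,z)\,dz\,ds(x).
\]
Below, $a$ is a function of $x$ and $e_n$ is a function of $z$.

\begin{lemma}
For each integer $q\ge1$ there is $\beta_q>0$ such that, if $\ell_1,\dots,\ell_q\ge m\ge1$, then
\[
|\langle af_{\ell_1}\cdots f_{\ell_q}\rangle_\Gamma-\langle af_{\ell_1}\cdots f_{\ell_q}\rangle_\times|\le C_q\|a\|_{BV}\lambda^{pq}2^{-\beta_qm}.\tag{13}
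\]
There is $\beta>0$ such that, for all $\ell\ge1$ and nonzero $n\in2^m\Lambda$,
\[
|\langle af_\ell e_n\rangle_\Gamma-\langle af_\ell e_n\rangle_\times|\le C\|a\|_{BV}\lambda^p2^{-\beta m}.\tag{14}
\]
\end{lemma}
\begin{proof}
We may assume that $m$ is large. Let $F_Q(\theta,\cdot)$ be the Fej\'er mean of $F(\theta,\cdot)$ of degree $Q$ in each coordinate. Then $|F_Q|\le C\lambda^p$. By Lemma 2(b), its Fourier coefficients are Lipschitz in $\theta$ with constant $C\lambda^p$.

The Fej\'er kernel has mass $\mathcal O(Q^{-1/2})$ outside the disc of radius $Q^{-1/2}$. Hence, by Lemma 2(a), $|F-F_Q|\le C\lambda^pQ^{-1/2}/\omega$ at distance more than $Q^{-1/2}$ from the grid. Discard the points nearer to the grid and those with $\omega\le Q^{-1/4}$, and apply Lemma 3(a),(b). This shows that $|F-F_Q|(\theta(x),2^\ell z)$ has integral $\mathcal O(\lambda^pQ^{-\alpha/4})$ in both senses, uniformly in $\ell$.

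Take $Q=\lceil2^{\varepsilon m}\rceil$, replace $F$ by $F_Q$, and expand in characters. There are $\mathcal O(Q^{2q})$ terms, with $q=1$ in (14). Their coefficients have $BV$ norm at most $C_q\|a\|_{BV}\lambda^{pq}$. The terms of frequency zero give exactly $\langle\cdot\rangle_\times$.

In (13), each nonzero frequency lies in $2^m\Lambda$. In (14), a frequency has the form $n+2^\ell n'$ with $|n'|\le2Q$. If $\ell\ge m/2$, it lies in $2^{\lceil m/2\rceil}\Lambda$. Otherwise its modulus is at least $2^m-2Q2^{m/2}\ge2^{m/2}$, provided $\varepsilon<1/4$. Thus in both formulas Lemma 3(c) bounds the terms of nonzero frequency by
\[
C_q\|a\|_{BV}\lambda^{pq}Q^{2q}2^{-\alpha m/2}.
\]
Choose $\varepsilon=\alpha/(8q)$.
\end{proof}

\subsection{Error growth for $(K\varphi)(x)$}
We write $\sigma_p(x)$ for $\sigma_p(\theta(x))$. The analytic tangent direction takes each value finitely often. Hence, by Theorem 1, $\sigma_p(x)>0$ outside a countable subset of $\Gamma$. In particular, $\|\sigma_p\varphi\|_{L^2(\Gamma)}>0$ whenever $\varphi\not\equiv0$.

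\begin{theorem}
Under the assumptions of Section 2, the following hold.
\begin{enumerate}
\item[(i)] Uniformly in $p$ and $L$,
\[
\|E_K\varphi\|_{L^2(\Gamma)}=\sqrt L\,\|\sigma_p\varphi\|_{L^2(\Gamma)}+\mathcal O(\lambda^p\ln L).
\]
\item[(ii)] Fix $p$. Let $X$ be uniformly distributed on $\Gamma$, and let $\mathcal N$ be an independent real standard normal variable. As $L\to\infty$,
\[
\big(X,\;L^{-1/2}E_K\varphi(X)\big)\longrightarrow\big(X,\;\varphi(X)\sigma_p(X)\mathcal N\big)\quad\text{in distribution}.
\]
\item[(iii)] Fix $p$ and let $\varphi\not\equiv0$. There is $c_p>0$ such that, for all sufficiently large $L$,
\[
c_pL\le\sup_{x\in\Gamma}|E_K\varphi(x)|\le C\lambda^pL.
\]
\end{enumerate}
Parts (i) and (ii) also hold for the error at the nodes, that is, for $x\mapsto E_K\varphi(\hat x)$.
\end{theorem}
\begin{proof}
By Lemma 4, in (i) and (ii) we may replace either version of the error by $\varphi(x)Z_L(x,x)$.

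(i). By (8) and orthogonality,
\[
\langle|\varphi|^2Z_L^2\rangle_\times^{1/2}=\sqrt L\,\|\sigma_p\varphi\|_2+\mathcal O(\lambda^p).
\]
Let $m=\lceil(2/\beta_2)\log_2L\rceil$ and $Z'=\sum_{m\le\ell\le L}f_\ell$. Then $|Z_L-Z'|\le C\lambda^p\ln L$. By (13), the two integrals of $|\varphi|^2Z'^2$ differ by at most $CL^2\lambda^{2p}2^{-\beta_2m}\le C\lambda^{2p}$. Taking square roots proves (i).

(ii). We use two standard facts \cite{20} about a stationary ergodic sequence of martingale differences $Y_\ell$. If $Y_1\in L^2$, then $L^{-1/2}\sum_{\ell\le L}Y_\ell$ converges in distribution to a centered normal law of variance $\|Y_1\|_2^2$. For $q\ge2$, Burkholder's inequality gives $\|\sum_{\ell\le L}Y_\ell\|_q\le C_q\sqrt L\|Y_1\|_q$.

Since $PM=0$ and $T$ is ergodic, these facts apply to the functions $M\circ T^\ell$ taken in reverse order. By (8), for each $x$ all moments of $L^{-1/2}Z_L(x,\cdot)$ on $\mathbb T$ converge to those of $\sigma_p(x)\mathcal N$. They are bounded uniformly in $x$ and $L$.

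Now let $I\subset\Gamma$ be an arc. Discard the levels below $m=\lceil L^{1/4}\rceil$, which changes $L^{-1/2}Z_L$ uniformly by $o(1)$. Apply (13) with $a=1_I$ to each term of the $q$th power of the remaining sum. We obtain
\[
\langle1_I(L^{-1/2}Z_L)^q\rangle_\Gamma\longrightarrow\int_I\mathbb E\big(\sigma_p(x)\mathcal N\big)^q\,ds(x).
\]
The limit law is determined by its moments, since $\sigma_p$ is bounded. As $I$ is arbitrary, $(X,L^{-1/2}Z_L(X,X))$ converges in distribution to $(X,\sigma_p(X)\mathcal N)$. This proves (ii).

(iii). The upper bound follows from Theorem 3, (6) and (7). For the lower bound, constants may depend on $p$.

Choose a point of $\Gamma$ where $\varphi$, $\omega$ and $\sigma_p$ are nonzero. By (9) and continuity, there are $n_0\in\Lambda\setminus2\Lambda$ and an arc $I$ around this point such that $|\varphi|$ and $\omega$ are bounded below on $I$, and
\[
b=\int_I\widehat G(\theta(x),n_0)\,ds(x)\ne0.
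\]
Let $r\ge2$ be an integer to be fixed below, and let $0<\varepsilon<\frac14\min(1/r,\alpha,\beta)$. Put $m=\lceil L/2\rceil$, $J=\lfloor\varepsilon L\rfloor$ and $\ell_j=m+jr$. Then $\ell_J\le L$ for large $L$. Consider the Riesz product
\[
\Psi(z)=\prod_{j=1}^J\Big(1+\Re\Big[\frac b{|b|}\,e_{n_0}(2^{\ell_j}z)\Big]\Big)\ge0.
\]
The frequencies of $\Psi-1$ are nonzero elements of $2^m\Lambda$, and the moduli of its coefficients sum to at most $2^J$. By Lemma 3(c), $\langle1_I\Psi\rangle_\Gamma=|I|+o(1)$. By (13) with $q=1$ and $m=\ell$ in each term, $\langle1_IZ_L\rangle_\Gamma=\mathcal O(1)$. By (14), it follows that
\[
\langle1_IZ_L\Psi\rangle_\Gamma=\langle1_IZ_L(\Psi-1)\rangle_\times+\mathcal O(1).\tag{15}
\]

The Fourier coefficient of $Z_L(x,\cdot)$ at $n$ is the sum of $\widehat F(\theta(x),n/2^\ell)$ over $1\le\ell\le L$ with $n\in2^\ell\Lambda$. For $n=2^{\ell_j}n_0$ it equals $\widehat G(\theta(x),n_0)+\mathcal O(2^{-m})$, by Lemma 2(c). So the terms of $\Psi-1$ containing one nonconstant factor contribute $J|b|+o(1)$ to (15).

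Consider a term with several nonconstant factors, with least index $j$ and greatest index $j'$. Its frequency satisfies $n\notin2^{\ell_j+1}\Lambda$ and $|n|\ge2^{\ell_{j'}-1}$. By Lemma 2(c), the corresponding coefficient of $Z_L$ is $\mathcal O(2^{-r(j'-j)})$. For given $j,j'$, the moduli of the coefficients of these terms sum to at most $2^{j'-j}$. Their total contribution is therefore at most $CJ2^{-r}$, with $C$ independent of $r$.

Fix $r$ so that $C2^{-r}\le|b|/2$. Then $\langle1_IZ_L\Psi\rangle_\Gamma\ge J|b|/2-\mathcal O(1)$. Since $\Psi\ge0$ and $\langle1_I\Psi\rangle_\Gamma$ is bounded, $\sup_{x\in I}Z_L(x,x)\ge cL$ for large $L$. The right side of (12) is bounded on $I$, and (iii) follows.
\end{proof}

\subsection{Choice of the truncation number}
The uniformity in Theorem 4(i) allows $p$ to vary with $L$.

\begin{theorem}
Suppose that $\varphi$ has no zeros. For all sufficiently large $L$ and all $1\le p\le\log_2L$,
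\[
c\,2^{-p}p^{-3}\sqrt L\le\|E_K\varphi\|_{L^2(\Gamma)}\le C\,2^{-p}\sqrt L.
\]
For fixed $\epsilon>0$, the least $p$ with $\|E_K\varphi\|_{L^2(\Gamma)}\le\epsilon$ satisfies
\[
p(L)=\tfrac12\log_2L+\mathcal O(\ln\ln L)\qquad(L\to\infty).
\]
If also $\Gamma$ has positive curvature, then $\|E_K\varphi\|_{L^2(\Gamma)}\asymp2^{-p}p^{-3}\sqrt L$ in the same range, and
\[
p(L)=\tfrac12\log_2L-3\log_2\log_2L+\mathcal O(1).
\]
The constants in the formulas for $p(L)$ depend on $\epsilon$.
\end{theorem}
\begin{proof}
The tangent takes every direction, and $|d\theta/ds|\le C$. Hence
\[
\int_\Gamma\sigma_p^2\,ds\ge c\int_0^{2\pi}\sigma_p^2\,d\theta.
\]
For positive curvature the reverse inequality holds as well. Theorem 2 now bounds the main term of Theorem 4(i) as asserted. For $p\le\log_2L$, the remainder satisfies
\[
\lambda^p\ln L\le2^{-p}L^{0.14}\ln L=o\big(2^{-p}p^{-3}\sqrt L\big)
\]
uniformly in $p$. This proves the error estimates. The error tends to zero at $p=\lfloor\log_2L\rfloor$, so $p(L)$ lies in the stated range for large $L$. Solving the inequalities for $p$ gives both formulas.
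\end{proof}

\section{Conclusion and discussion}
On an analytic curve and at a fixed wave number, the errors of the nonadaptive cell-centered FMM for the double-layer potential do accumulate over the levels. At a typical point they add like independent centered random variables. At the worst point they add linearly. When $L\sim\log_2N$ and the density has no zeros, a fixed $L^2$ accuracy is therefore reached only with $p\sim\frac12\log_2\log N$. No fixed truncation number suffices for all $N$.

The growth comes from the expansion centers lying off the curve. On a straight boundary the exact double-layer kernel vanishes, but its truncated expansions do not, and their contribution is the function $F$. The subtraction in Section 4.1 removes this contribution at the cost of one Laplace FMM.

The growth is slow and our constants are not explicit, so the theorems do not say at which $N$ it becomes visible in a computation. We have not determined the dependence of $c_p$ in Theorem 4(iii) on $p$. Adaptive trees, boundaries with corners, three-dimensional problems and the effect on the solution of the boundary integral equation remain to be studied.

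\end{document}
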